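\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\PCEP}{\mathit{PCEP}}
\newcommand{\CDOM}{\mathit{CDOM}}
\newcommand{\gc}{\gamma^{\mathcal C}}

\title{On Conservative Stability and Perfect Coalitional Equilibrium:\\
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of \citet{note}: in a discounted
repeated game that has a Perfect Coalitional Equilibrium, the paths of such
equilibria form the unique maximal nondiscriminating Conservative Stable
Standard of Behavior for Greenberg's coalitional repeated game situation. The
proof uses neither compactness nor optimal penal codes. It applies to
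arbitrary action sets, bounded stage payoffs, and any discount factor in
$(0,1)$. It also shows that when no such equilibrium exists, neither does any
nondiscriminating Conservative Stable Standard of Behavior.
\end{abstract}

\section{Overview}

\citet{greenberg} analyzes discounted repeated games through standards of
behavior, which recommend a set of continuation paths after each history. His
players are conservative: they abandon a path only if they gain under every
continuation that the standard then recommends. A \emph{Conservative Stable
Standard of Behavior} (CSSB) recommends exactly the paths that nobody
abandons, and it is \emph{nondiscriminating} if its recommendation does not
vary with the history. With individual deviations, this recovers subgame
perfection.

\begin{theorem}[{\citealp[Theorem 6.2]{greenberg}}]\label{thm:greenberg}
In Greenberg's repeated game Nash situation, where only single players may
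deviate, the unique maximal nondiscriminating CSSB assigns to each history the
set of subgame perfect equilibrium paths.
\end{theorem}

Greenberg also defines a \emph{coalitional repeated game situation}
$(\gc,\Gamma)$, in which groups may deviate. \citet[Theorem 2]{note} show that
the role of subgame perfection is then taken by the \emph{Perfect Coalitional
Equilibrium} (PCE) of \citet{main}. Their argument relies on compact action
sets and continuous payoffs. I prove their theorem in the following form,
which needs neither.

\begin{theorem}\label{thm:main}
Suppose that stage payoffs are bounded and $\delta\in(0,1)$. Write $\PCEP$ for
the set of PCE paths, and set $\sigma^{PC}(G)=\PCEP$ at each $G\in\Gamma$.
\begin{enumerate}
\item[(a)] If a PCE exists, then $\sigma^{PC}$ is a CSSB for $(\gc,\Gamma)$
and contains every nondiscriminating CSSB. It is therefore the unique maximal
nondiscriminating CSSB.
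\item[(b)] If no PCE exists, then $(\gc,\Gamma)$ has no nondiscriminating
CSSB.
\end{enumerate}
\end{theorem}

Ali and Liu leave the existence of a PCE implicit; they use it when they pick
each player's worst PCE path. Part (b) shows that it cannot be dispensed
with.\footnote{Case (b) does occur. Take a prisoner's dilemma that pays $2$
each for mutual cooperation, $1$ each for mutual defection, and $3$ and $0$ to
a lone defector and her opponent. At every action profile, some coalition can
raise the stage payoff of each of its members by $1$. Continuation payoffs lie
in $[0,3]$, so every plan is profitably blocked when $1-\delta>3\delta$, that
is, when $\delta<1/4$.}

The original proof describes both solution concepts in terms of each player's
worst path. To obtain these paths, it shows that internal stability survives
taking closures, and that $\PCEP$ is compact, being the limit of the iterates
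of an operator $\Psi$ that preserves compactness. It then links the two
concepts through an optimal penal code in the manner of \citet{abreu}. The
point of this note is that worst paths are never needed. Both concepts ask
only that each deviation be deterred by \emph{some} admissible continuation,
which may depend on the deviation. The nondiscriminating CSSBs are thus
exactly the nonempty fixed points of $\Psi$, and self-generation says that
$\PCEP$ is the largest fixed point. This removes the closure argument, the
compactness argument, and the penal code. It also covers games in which worst
paths do not exist.\footnote{Let player 1 choose $z^1\in(0,1]$, give player 2
a single action, and set $u_1=0$ and $u_2=z^1$. Every plan that depends only
on the date is a PCE, so every path is a PCE path, and none is worst for
player 2.}

The ingredients are not new. The operator $\Psi$ is equivalent to that of
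\citet[Definition 1]{note}, who use it as a tool for compactness and the penal
code. Proposition~\ref{prop:sg} below corresponds to their Lemmas 3 and 4,
with the conclusion of Lemma 3 enlarged from $Y$ to $\Psi(Y)$ as in the
self-generation theorem of \citet{aps}. Its proof follows \citet{abreu} in
describing play by an initial path and punishment paths. Largest fixed points
in the spirit of \citet{tarski} underlie the largest consistent set of
\citet{chwe}, and \citet{gms} obtain a largest CSSB for multistage situations
and relate it to subgame perfection. What this note adds is the direct
reduction of Theorem~\ref{thm:main} to self-generation. The proof invokes no
earlier result, including Theorem~\ref{thm:greenberg}.

Sections~\ref{sec:situation} and~\ref{sec:pce} define the two solution
concepts. Section~\ref{sec:main} states two intermediate results and deduces
Theorem~\ref{thm:main}, and Section~\ref{sec:proofs} proves them.

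\section{Coalitional Repeated Game Situation}\label{sec:situation}

Each player $i$ in a finite set $N$ has a nonempty action set $Z^i$ and a
bounded payoff function $u_i$ on $Z=\times_{j\in N}Z^j$. A \emph{coalition} is
a nonempty set $C\subseteq N$. From a profile $z$, it can move to any profile
in
\[
E_C(z)=\{\zeta\in Z:\zeta^j=z^j\text{ for all }j\notin C\}.
\]
A \emph{path} is a sequence $x=(x_1,x_2,\ldots)\in X=Z^\infty$. It is worth
$U_i(x)=(1-\delta)\sum_{\tau\ge1}\delta^{\tau-1}u_i(x_\tau)$ to player $i$,
where $\delta\in(0,1)$. Write $x_{\ge\tau}=(x_\tau,x_{\tau+1},\ldots)$, and
use commas for concatenation, so that $(\zeta,y)=(\zeta,y_1,y_2,\ldots)$. A
\emph{deviation from $x$} is a triple $(\tau,C,\zeta)$ consisting of a period
$\tau\ge1$, a coalition $C$, and a profile $\zeta\in E_C(x_\tau)$.

The \emph{positions} are the finite sequences of profiles,
$\Gamma=\bigcup_{t\ge0}Z^t$. At position $G$, player $i$ values the
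continuation path $x$ at $u_i(G)(x)=U_i(G,x)$. When $x$ is proposed at $G$,
coalition $C$ can induce the positions
\[
\gc(C\,|\,G,x)=\{(G,x_1,\ldots,x_{\tau-1},\zeta):\tau\ge1,\
\zeta\in E_C(x_\tau)\}.
\]

A \emph{standard of behavior} is a map $\sigma:\Gamma\to2^X$. Its
\emph{conservative dominion} $\CDOM(\sigma,G)$ consists of the paths $x$ for
which some coalition $C$ and some $H\in\gc(C\,|\,G,x)$ satisfy
\[
\sigma(H)\ne\varnothing\quad\text{and}\quad
u_i(H)(y)>u_i(G)(x)\ \text{ for all }y\in\sigma(H)\text{ and }i\in C.
\]
The standard is a \emph{CSSB} if at each position it contains no path in the
dominion (internal stability) and every path outside it (external stability):
\begin{equation}\label{eq:cssb}
\sigma(G)=X\setminus\CDOM(\sigma,G)\quad\text{for all }G\in\Gamma.
\end{equation}
It is \emph{nondiscriminating} if it is constant on $\Gamma$. Standards are
ordered by inclusion at every position.

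\section{Perfect Coalitional Equilibrium}\label{sec:pce}

The definitions here are those of \citet[Section 2]{main}, specialized to
strategic form games. An \emph{outcome} $(z,B)$ records the profile $z$ played
in a period and the possibly empty collection $B$ of disjoint coalitions that
blocked in that period. A \emph{history} is a finite sequence of outcomes, and
a \emph{plan} $f$ assigns a profile $f(h)$ to each history $h$. Let $\pi_f(h)$
be the path that $f$ generates from $h$ if nobody blocks:
\[
\pi_f(h)=\bigl(f(h),\,\pi_f(h,(f(h),\varnothing))\bigr).
\]
The plan is a \emph{PCE} if no coalition can ever block it profitably. That
is, for every history $h$, coalition $C$, and $\zeta\in E_C(f(h))$,
\begin{equation}\label{eq:pce}
U_i\bigl(\zeta,\pi_f(h,(\zeta,\{C\}))\bigr)\le U_i\bigl(\pi_f(h)\bigr)
\quad\text{for some }i\in C.
\end{equation}
The \emph{path of $f$} is the value of $\pi_f$ at the empty history, and
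$\PCEP$ is the set of paths of PCEs.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Intermediate Results}

\begin{definition}
A path $y$ \emph{deters} the deviation $(\tau,C,\zeta)$ from $x$ if
\begin{equation}\label{eq:deter}
U_i(\zeta,y)\le U_i(x_{\ge\tau})\quad\text{for some }i\in C.
\end{equation}
For $Y\subseteq X$, let $\Psi(Y)$ be the set of paths $x$ such that each
deviation from $x$ is deterred by some $y\in Y$.
\end{definition}

The first result restates conservative stability in terms of $\Psi$.

\begin{proposition}\label{prop:fixed}
The standard with constant value $Y$ is a CSSB if and only if
$Y\ne\varnothing$ and $Y=\Psi(Y)$.
\end{proposition}

The second is self-generation for PCE paths.

\begin{proposition}\label{prop:sg}
(a) $\PCEP\subseteq\Psi(\PCEP)$.\quad
(b) If $Y\subseteq\Psi(Y)$, then $\Psi(Y)\subseteq\PCEP$.
\end{proposition}

\subsection{Using the Intermediate Results to Prove Theorem~\ref{thm:main}}

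If $Y$ is the value of a nondiscriminating CSSB, then
Propositions~\ref{prop:fixed} and~\ref{prop:sg}(b) give
\[
\varnothing\ne Y=\Psi(Y)\subseteq\PCEP.
\]
This proves part (b) of the theorem and the containment in part (a). Next,
Proposition~\ref{prop:sg}(a) allows us to take $Y=\PCEP$ in
Proposition~\ref{prop:sg}(b), so
\[
\PCEP\subseteq\Psi(\PCEP)\subseteq\PCEP.
\]
If a PCE exists, $\PCEP$ is thus a nonempty fixed point of $\Psi$, and
$\sigma^{PC}$ is a CSSB by Proposition~\ref{prop:fixed}. \qed

\section{Proof of Intermediate Results}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:fixed}}

Let $\sigma$ have constant value $Y$. If $Y=\varnothing$, every dominion is
empty, and \eqref{eq:cssb} fails because $X\ne\varnothing$. Suppose then that
$Y\ne\varnothing$. At a position $G\in Z^t$, a deviation $(\tau,C,\zeta)$ from
$x$ induces $H=(G,x_1,\ldots,x_{\tau-1},\zeta)$. The paths $(H,y)$ and $(G,x)$
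share their first $t+\tau-1$ entries, so
\[
u_i(H)(y)-u_i(G)(x)=\delta^{t+\tau-1}\bigl[U_i(\zeta,y)-U_i(x_{\ge\tau})\bigr].
\]
The left side is therefore positive for all $y\in Y$ and $i\in C$ exactly when
no $y\in Y$ deters the deviation. Hence $X\setminus\CDOM(\sigma,G)=\Psi(Y)$ at
every $G$, and \eqref{eq:cssb} reads $Y=\Psi(Y)$. \qed

\subsection{Proof of Proposition~\ref{prop:sg}}

(a) Let $x$ be the path of a PCE $f$, and let $(\tau,C,\zeta)$ be a deviation
from $x$. Put $h=((x_1,\varnothing),\ldots,(x_{\tau-1},\varnothing))$ and
$h'=(h,(\zeta,\{C\}))$. Since $\pi_f(h)=x_{\ge\tau}$, condition \eqref{eq:pce}
at $h$ says that $y=\pi_f(h')$ deters the deviation. Moreover, $y$ is the path
of the plan $g\mapsto f(h',g)$. This plan satisfies \eqref{eq:pce} at each
history $g$ because $f$ does so at $(h',g)$. Thus $y\in\PCEP$.

\medskip\noindent
(b) Fix $x^*\in\Psi(Y)$. By induction on length, give each history a
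\emph{state} $(x,\tau)$ with $x\in\Psi(Y)$ and $\tau\ge1$. The empty history
has state $(x^*,1)$. From state $(x,\tau)$:
\begin{itemize}
\item an outcome $(\zeta,\{C\})$ with $\zeta\in E_C(x_\tau)$ leads to $(y,1)$,
where $y\in Y$ is chosen to deter the deviation $(\tau,C,\zeta)$ from $x$;
\item every other outcome leads to $(x,\tau+1)$.
\end{itemize}
In the first case, $y$ exists because $x\in\Psi(Y)$, and $(y,1)$ is a state
because $Y\subseteq\Psi(Y)$.

At a history $h$ with state $(x,\tau)$, set $f(h)=x_\tau$. Unblocked play only
advances the counter, so $\pi_f(h)=x_{\ge\tau}$. For the same reason, if $C$
blocks at $h$ with $\zeta\in E_C(x_\tau)$, then $\pi_f(h,(\zeta,\{C\}))$ is
the chosen path $y$. Condition \eqref{eq:pce} is then precisely
\eqref{eq:deter}, which holds by the choice of $y$. So $f$ is a PCE, and its
path is $x^*$. \qed

\end{document}
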